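# How Long Does a Negotiation Last in a Mean-payoff Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brice, Raskin and van den Bogaard characterized the subgame-perfect equilibria of multiplayer mean-payoff games by the least fixed point of a *negotiation function*, and observed that iterating this function may never reach the fixed point. We ask whether one can decide if the iteration stops. We prove that it always converges geometrically, that it stops within exponentially many rounds or not at all, and that deciding which is $\mathsf{P}^{\mathsf{NP}}$-complete. The iteration can nevertheless simulate Turing machines. Its $n$-th term characterizes a notion of equilibrium lying between Nash and subgame-perfect equilibria, whose constrained existence problem is $\mathsf{ExpTime}$-complete when $n$ is written in binary. Both completeness results hold already for two players, with weights in binary. Finally, whether some round leaves the requirement of a given state unchanged is decidable with two players, and undecidable with three.

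## 1 Introduction

A Nash equilibrium (NE) of a sequential game may rest on threats that nobody would carry out. Subgame-perfect equilibria (SPEs) exclude such threats. One can go from the first notion to the second in rounds: allow all threats, then only those that are themselves equilibrium plays, then only those supported by such threats, and so on.

For mean-payoff games on finite graphs, Brice, Raskin and van den Bogaard [3] captured one round by the *negotiation function*. It acts on *requirements*, which assign to each state the least payoff that its owner accepts. Its iterates form the *negotiation sequence* $\lambda_0\le\lambda_1\le\cdots$. The term $\lambda_1$ characterizes the NEs, and the limit $\lambda^*$ characterizes the SPEs.

They also exhibited a game in which one state has requirement $2-2^{1-n}$ after $n$ rounds, so that the negotiation never ends. Their algorithms [3, 4] therefore bypass the sequence and look directly for fixed points. In this paper we study the sequence itself, starting from a question that does not seem to have been raised: *given a game, can one decide whether its negotiation ends?*

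**Contributions.** We show that the negotiation sequence always converges geometrically. Moreover, each state either reaches its limit within exponentially many rounds, or never does (Theorem 2). Termination is decidable, and it is $\mathsf{P}^{\mathsf{NP}}$-complete (Theorem 5).

The sequence can nevertheless perform arbitrary computations. Every non-decreasing run of a network of min, max and monotone affine instructions occurs, round for round, in a negotiation between two or three players (Theorem 4). This has two consequences.

First, $\lambda_n$ characterizes the *equilibria of order $n$*, which are those that survive $n$ of the rounds described above (Theorem 1). Constrained existence is $\mathsf{NP}$-complete for NEs [16] and for SPEs [4]. For equilibria of order $n$, with $n$ in binary, we prove that it is $\mathsf{ExpTime}$-complete (Theorem 6). This lower bound and that of Theorem 5 hold for two players, with weights in binary.

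Second, call *pause* of a state a round that leaves its requirement unchanged. The negotiation ends when all states pause together, which is decidable. Whether one given state ever pauses is undecidable with three players (Theorem 7). It is decidable with two, because a two-player negotiation is ultimately an interleaving of geometric progressions (Theorem 3).

**Related works.** An iteration of the same kind was introduced by Flesch and Predtetchinski [8]; see [2] for a recent account of the negotiation function. In [4], it is proved that $\lambda^*$ has polynomial size and that fixed points have short certificates. Our Lemma 1 is a polyhedral form of the *reduced negotiation game* of that paper, and its pumping argument comes from there. A different $\mathsf{P}^{\mathsf{NP}}$-complete problem, concerning the least $\varepsilon$ for which $\varepsilon$-SPEs exist, appears in [5].

The closest results on iteration concern Markov decision processes. Varonka and Watanabe [17] decide whether value iteration reaches the fixed point from a comparable vector, when there are no end components. Like them, we track the coordinates that differ from their limit. Their operators are non-expansive and have a single fixed point, whereas the negotiation function can be discontinuous and expanding, with a continuum of fixed points. We obtain convergence from a polyhedral error bound, in the spirit of Robinson [13].

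Balaji et al. [1] prove that finite-horizon value iteration is $\mathsf{ExpTime}$-complete. They also use an offset to eliminate subtraction. Their reduction averages two values, an operation that our two-player construction has to do without.

We borrow the encoding of stacks from Siegelmann and Sontag [14]. Building a sawtooth by repeated folding is standard, see e.g. [15]. The second step in the proof of Theorem 3 follows the theory of min-max functions [9, 12].

**Structure of the paper.** Sect. 2 fixes the notation. Sect. 3 defines equilibria of finite order. Sect. 4 studies convergence. Sect. 5 shows how negotiations compute. Sect. 6 derives the complexity results. The proofs are in the appendix.

## 2 Background

**Definition 1 (Mean-payoff game).** A *game* $G$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in\Pi}$ of the states, and weights $\pi:E\to\mathbb Q^\Pi$. A *play* is an infinite path and a *history* is a finite one. The *outcome* of a play $\rho$ is the vector $\mu(\rho)$ of the payoffs
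$$\mu_i(\rho)=\liminf_{n\to\infty}\frac1n\sum_{k<n}\pi_i(\rho_k\rho_{k+1}).$$

Numbers are written in binary, and $\|G\|$ is the size of $G$. Vectors are compared coordinatewise.

Strategies are deterministic and may depend on the whole history. We write $\langle\bar\sigma\rangle_v$ for the play generated from $v$ by a profile $\bar\sigma$, and $\bar\sigma_{\restriction hv}$ for the profile that remains after the history $hv$. The strategies of all players but $i$ form $\bar\sigma_{-i}$. A profile is an *NE* if no player gains by changing her strategy alone. It is an *SPE* if it remains an NE after every history.

**Definition 2 (Requirement [3]).** A *requirement* is a map $\lambda:V\to\mathbb R\cup\{\pm\infty\}$. A play $\rho$ is *$\lambda$-consistent* if $\mu_j(\rho)\ge\lambda(w)$ for every player $j$ and every state $w\in V_j$ that it visits. A profile $\bar\sigma_{-i}$ is *$\lambda$-rational, assuming $\sigma_i$*, if $\langle\bar\sigma_{\restriction hv}\rangle_v$ is $\lambda$-consistent for every history $hv$ compatible with $\bar\sigma_{-i}$. It is *$\lambda$-rational* if such a $\sigma_i$ exists.

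**Definition 3 (Negotiation [3]).** For $v\in V_i$, let
$$\mathrm{nego}(\lambda)(v)=\inf_{\bar\sigma_{-i}}\ \sup_{\sigma_i}\ \mu_i(\langle\bar\sigma\rangle_v),$$
where $\bar\sigma_{-i}$ ranges over the $\lambda$-rational profiles from $v$, and $\inf\emptyset=+\infty$. The *negotiation sequence* is given by $\lambda_0\equiv-\infty$ and $\lambda_{n+1}=\mathrm{nego}(\lambda_n)$.

**Proposition 1 ([3]).** *The function $\mathrm{nego}$ is monotone and satisfies $\lambda\le\mathrm{nego}(\lambda)$. Its infimum is attained whenever it is finite. It has a least fixed point $\lambda^*$, and the plays generated by SPEs are exactly the $\lambda^*$-consistent plays.*

A *circulation* on $K\subseteq V$ is a probability distribution $y$ on the transitions inside $K$, such that inflow equals outflow at every state. We write $\pi(y)=\sum_e y(e)\pi(e)$.

**Proposition 2 ([6]).** *If $K$ is strongly connected, the outcomes of the plays inside $K$ are exactly the coordinatewise minima of finitely many vectors $\pi(y)$, where $y$ is a circulation on $K$.*

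## 3 Equilibria of finite order

**Definition 4 (Order).** Every play has *order $0$*. An *equilibrium of order $n+1$* is an NE $\bar\sigma$ such that, for each player $i$ and each history $hv$ compatible with $\bar\sigma_{-i}$, the play $\langle\bar\sigma_{\restriction hv}\rangle_v$ has order $n$. A play has *order $n+1$* if such an equilibrium generates it.

Equilibria of order $1$ are the NEs. In an equilibrium of order $2$, a deviating player is only threatened with NE plays.

**Theorem 1 (App. A).** *A play has order $n$ if and only if it is $\lambda_n$-consistent.*

**Example 1.** Take the game without SPE of [3]. The states $a\in V_1$ and $b\in V_2$ form a cycle with weights $(0,3)$. From $a$ one may leave to a loop $c$ with weights $(1,1)$, and from $b$ to a loop $d$ with weights $(2,2)$. On $(a,b)$, the requirements $\lambda_1,\lambda_2,\lambda_3$ are $(1,2)$, $(2,2)$, $(2,3)$. Thus $ac^\omega$ has order $1$ but not $2$, the play $abd^\omega$ has order $2$, and no play from $a$ has order $3$.

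## 4 Convergence of the negotiation sequence

Applying one increasing affine map to all the weights applies it to every $\lambda_n$. In this section, and in all the upper bounds, we therefore assume that the weights lie in $[0,1]$.

### 4.1 Punishment schemes

A *lasso* is a path $\ell=\ell_0\dots\ell_m$ in which $\ell_0,\dots,\ell_{m-1}$ are distinct and $\ell_m$ is one of them. It ends with a cycle.

**Definition 5 (Plan, scheme).** Let $v\in V_i$. A *plan* from a state $u$ is a triple $(\ell,W,K)$, where $K\subseteq W\subseteq V$, the path $\ell$ is a lasso from $u$ inside $W$, and $K$ is strongly connected and reachable from $\ell_m$ inside $W$. Its *detours* are the paths $\ell_0\dots\ell_kw$ with $k<m$ and $\ell_k\in V_i$.

A *scheme* $\Sigma$ for $v$ consists of:

- a set $U\ni v$ that contains all successors of the states of $U\cap V_i$;
- for each $u\in U$, a plan $(\ell^u,W_u,K_u)$ from $u$, with $W_u\subseteq U$.

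Let $\alpha_\Sigma$ be the largest average of $\pi_i$ on the cycle of one of these lassos, or on a closed path obtained by concatenating their detours. A pair $(\lambda,\alpha)$ *satisfies* $\Sigma$ if $\alpha\ge\alpha_\Sigma$ and, for each $u\in U$, there is a circulation $y_u$ on $K_u$ such that
$$\pi_i(y_u)\le\alpha,\qquad \pi_j(y_u)\ge\lambda(w)\quad\text{for all }j\in\Pi,\ w\in W_u\cap V_j.\tag{1}$$

A scheme has polynomial size. The number $\alpha_\Sigma$ is a maximum cycle ratio, so it is computable in polynomial time.

**Lemma 1 (App. B, after [4]).** *For $\alpha\in\mathbb R$, we have $\mathrm{nego}(\lambda)(v)\le\alpha$ if and only if $(\lambda,\alpha)$ satisfies some scheme for $v$.*

### 4.2 Speed of convergence

Lemma 1 describes one round by finitely many polytopes. By looking at their vertices, we show that each round closes a fixed fraction of the remaining gap.

**Theorem 2 (App. C).** *There is a polynomial $P$ such that, for every game $G$ with weights in $[0,1]$, every state $v$, and $M=2^{P(\|G\|)}$:*

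1. *if $\lambda^*(v)$ is finite, then $\lambda^*(v)-\lambda_n(v)\le2|V|(1-1/M)^n$ for all $n\ge1$;*
2. *either $\lambda_M(v)=\lambda^*(v)$, or $\lambda_n(v)<\lambda^*(v)$ for all $n$. The first case holds whenever $\lambda^*(v)=+\infty$.*

If no SPE starts in $v$, then no $\lambda^*$-consistent play does, and so $\lambda^*(v)=+\infty$. Together with Theorem 1, this gives the following.

**Corollary 1.** *A play is generated by an SPE if and only if it has every finite order. There is an SPE from $v$ if and only if there is an equilibrium of order $M$ from $v$.*

### 4.3 Two players

With two players, the sequence eventually has a closed form.

**Theorem 3 (App. D).** *Given a two-player game, one can compute integers $n_1,p\ge1$ and rationals $r_v\in[0,1)$ such that, for all $n\ge n_1$ and all $v$ with $\lambda^*(v)$ finite,*
$$\lambda^*(v)-\lambda_{n+p}(v)=r_v\,\bigl(\lambda^*(v)-\lambda_n(v)\bigr).$$

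## 5 Negotiations that compute

### 5.1 Networks

Let $\mathrm{sat}(t)=\min(1,\max(0,t))$. A *lattice term* is an expression $Y(x)=\max_{A\in\mathcal A}\min_{s\in A}x_s$, where $\mathcal A$ is a non-empty family of non-empty sets.

**Definition 6 (Network).** A *network of arity $k\in\{1,2\}$* has a finite set $R$ of registers, a rational initial vector $x(0)\in[0,1]^R$, and for each $r\in R$ an instruction
$$x_r\leftarrow\mathrm{sat}\Bigl(b+\sum_{l=1}^k a_lY_l(x)\Bigr).$$
The rationals $a_l\ge0$ and $b$, and the lattice terms $Y_l$, depend on $r$. Executing all instructions simultaneously and repeatedly defines the *run* $x(0),x(1),\dots$. The network is *rising* if $x(0)\le x(1)$, in which case its whole run is non-decreasing.

**Theorem 4 (App. E).** *From a rising network of arity $k$, one can build in polynomial time a game with players $0,\dots,k$, and states $v_r\in V_0$ for $r\in R$, such that:*

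1. *$\lambda_n(v_r)=x_r(n)$ for all $n\ge1$;*
2. *for $n\ge1$, the least payoff of player $0$ in a play of order $n$ from $v_r$ is $x_r(n)$;*
3. *the negotiation sequence is stationary if and only if the run is.*

An instruction is executed by a component in which one player's payoff is an affine function of the others' payoffs. When their requirements rise, the harshest punishment available against her rises accordingly.

**Example 2.** The instruction $x\leftarrow\mathrm{sat}(\frac12+\frac x2)$, started at $0$, yields a two-player game with $\lambda_n(v)=1-2^{-n}$.

### 5.2 Circuits and machines

A *circuit* is an acyclic arrangement of gates $\min$, $\max$ and $y\mapsto ay+b$, with $a\ge0$ and $b$ rational. It computes a continuous monotone map.

**Lemma 2 (App. F).** *Let $C:\mathbb R^d\to\mathbb R^d$ be a circuit, $B$ an integer, and $X_0\in[0,B]^d$ a rational vector with $X_0\le C(X_0)$. Let $X_t=C^t(X_0)$. One can build in polynomial time a rising network of arity $1$, an integer $D\ge1$ and an increasing affine map $\iota$, such that $d$ designated registers hold $\iota(X_t)$ at time $tD$ whenever $X_t\in[0,B]^d$. If the whole orbit stays in $[0,B]^d$, then the run is stationary if and only if the orbit is.*

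**Example 3.** The circuit $x\mapsto\min(x+1,2^m)$ yields a two-player game of size $O(m)$ whose negotiation ends, but only after at least $2^m$ rounds. The bound of Theorem 2 therefore has to be exponential.

Non-monotone functions can be computed on top of an offset. A *program* is a straight-line program with one input, whose operations are $\min$, $\max$, change of sign, and addition of a rational constant.

**Lemma 3 (App. F).** *From a program computing $g$ and a rational $s\in[-1,1]$, one can build in polynomial time a circuit computing $x\mapsto x+s\,g(x)$.*

We will use this lemma with the program $g_m(x)=x$ and $g_k=\min(g_{k+1},\,2^{k+1}-g_{k+1})$, for $k=m-1,\dots,-1$. By induction,
$$g_k(x)=\mathrm{dist}(x,2^{k+1}\mathbb Z)\qquad\text{for }x\in[0,2^m].\tag{2}$$

Finally, a *machine* is a deterministic machine with two binary stacks, initially empty. It never blocks, and its accepting state is absorbing.

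**Lemma 4 (App. F, after [14]).** *From a machine, one can build in polynomial time a network of arity $1$, not necessarily rising, with all slopes $a_1\le2$, together with an integer $D\ge1$ and a register $\mathrm{acc}$. Its run $z$ satisfies $z_{\mathrm{acc}}(n)=1$ if $n=tD+1$ and the machine accepts within $t$ steps, and $z_{\mathrm{acc}}(n)=0$ otherwise.*

## 6 Conclusion: algorithms and complexity

We can now answer the opening question.

**Theorem 5 (App. G).** *Deciding whether the negotiation sequence of a game is stationary is $\mathsf{P}^{\mathsf{NP}}$-complete. So is deciding whether $(\lambda_n(v))_n$ is stationary for a given state $v$. Hardness holds for two players, with weights in binary.*

The *finite-order constrained existence problem* takes a game, an initial state, two thresholds in $\mathbb Q^\Pi$ and an integer $n\ge1$. It asks whether some equilibrium of order $n$ has its outcome between the thresholds.

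**Theorem 6 (App. H).** *With $n$ and the weights in binary, the finite-order constrained existence problem is $\mathsf{ExpTime}$-complete, and hardness holds for two players. With $n$ in unary, it is in $\mathsf{NP}$.*

Two players can thus simulate a machine for exponentially many steps, before falling into the regime of Theorem 3. Three players can simulate it forever.

**Theorem 7 (App. I).** *Given a game and a state $v$, whether $\lambda_n(v)=\lambda_{n+1}(v)$ for some $n\ge1$ is decidable for two-player games, and undecidable for three-player games.*

---

## A Proof of Theorem 1

We proceed by induction, the case $n=0$ being trivial.

Let $\bar\sigma$ be an equilibrium of order $n+1$ generating $\rho$, and let $\rho_k\in V_i$. By the induction hypothesis, the profile $\bar\sigma_{-i\restriction\rho_0\dots\rho_k}$ is $\lambda_n$-rational. As $\bar\sigma$ is an NE, player $i$ gets at most $\mu_i(\rho)$ against it. Hence $\lambda_{n+1}(\rho_k)\le\mu_i(\rho)$.

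Conversely, let $\rho$ be $\lambda_{n+1}$-consistent. For each $k$, with $\rho_k\in V_i$, Proposition 1 provides a profile $\bar\tau^k$ from $\rho_k$ such that $\bar\tau^k_{-i}$ is $\lambda_n$-rational assuming $\tau^k_i$, and gives $i$ at most $\lambda_{n+1}(\rho_k)\le\mu_i(\rho)$. Let $\bar\sigma$ follow $\rho$, and switch to $\bar\tau^k_{\restriction\rho_kw}$ if $\rho$ is first left at position $k$, towards $w$. This is an NE.

After a history compatible with $\bar\sigma_{-i}$, the play generated is either a suffix of $\rho$, or a play generated by $\bar\tau^k$ after a history compatible with $\bar\tau^k_{-i}$. In both cases it is $\lambda_n$-consistent, so it has order $n$. ∎

## B Proof of Lemma 1

The *cost* of a finite path is the sum of $\pi_i-\alpha$ over its transitions.

**From a scheme to a profile.** Let $(\lambda,\alpha)$ satisfy $\Sigma$. The profile works in phases, the first of which starts in $v$. A phase that starts at time $t$ in $u\in U$ follows $\ell^u$ and turns $t^2$ more times around its cycle. It then moves to $K_u$ inside $W_u$, and follows there a play with outcome $\pi(y_u)$. When player $i$ deviates, a new phase starts in the state she reaches, which lies in $U$.

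By (1), the profile is $\lambda$-rational, and finitely many deviations give $i$ at most $\alpha$. Consider a play with infinitely many deviations.

- Suppose that infinitely many phases complete their $t^2$ turns. At those moments, the history has length at least $t^2$ and cost at most $O(t+|V|)$, since the cycle has non-positive cost.
- Otherwise, all but finitely many phases consist of a detour with copies of the cycle inserted. Closed concatenations of detours have non-positive cost. The costs of the histories at the ends of the phases are therefore bounded above.

In both cases, player $i$ gets at most $\alpha$.

**From a profile to a scheme.** There are finitely many schemes, and each is satisfied on a closed set of values $\alpha$. We may thus assume $\mathrm{nego}(\lambda)(v)<\alpha$. Take $\bar\sigma_{-i}$, $\lambda$-rational assuming $\sigma_i$, such that every compatible play gives $i$ less than $\alpha$.

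Let $U$ be the set of last states of the histories compatible with $\bar\sigma_{-i}$. Call a plan *good* if $W\subseteq U$, its cycle has non-positive cost, and it has a circulation satisfying (1). Let $C=|V|\max_e|\pi_i(e)-\alpha|$.

*Claim. Let $hu$ be compatible with $\bar\sigma_{-i}$, and let $\rho=\langle\bar\sigma_{\restriction hu}\rangle_u$. There is a good plan from $u$ with the following property. For each detour $\ell_0\dots\ell_kw$, some path $\rho_0\dots\rho_jw$ with $\rho_j=\ell_k$ costs at least as much as the detour, and all its prefixes cost at least $-C$.*

Read $\rho$ while maintaining a simple path. Whenever a cycle of positive cost closes, erase it. Stop when a cycle of non-positive cost closes. Until then, every prefix of $\rho$ costs at least as much as the current simple path, hence at least $-C$. Since $\mu_i(\rho)<\alpha$, the process stops, and it yields a lasso $\ell$. Each proper prefix of $\ell$ was the current path at some time $j$, which gives the property of detours.

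Let $W$ be the set of states visited by $\rho$, and $K$ the set of those visited infinitely often. By Proposition 2, some circulation $y$ on $K$ has $\pi(y)\ge\mu(\rho)$ and $\pi_i(y)=\mu_i(\rho)$. It satisfies (1), because $\rho$ is $\lambda$-consistent. The claim follows.

Now consider the following finite zero-sum mean-payoff game. In $u\in U$, Prover picks a good plan from $u$. Challenger either moves to a sink of cost $0$, or picks a detour and receives its cost; the game then resumes at the end of the detour. Both players have positional strategies that are optimal from all states [7].

If no state has a positive value, Prover's strategy leaves no cycle of positive cost. It is then a scheme satisfied by $(\lambda,\alpha)$.

Otherwise, from some $u$, Challenger's strategy makes every reachable cycle positive. It thus avoids the sink and keeps the total cost bounded below. Start from a compatible history $hu$. Repeatedly take the plan given by the claim, let Challenger pick a detour, and extend the history along the corresponding path $\rho_0\dots\rho_jw$. This builds a play compatible with $\bar\sigma_{-i}$ whose prefixes have costs bounded below. That play gives $i$ at least $\alpha$, a contradiction. ∎

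## C Proof of Theorem 2

All payoffs lie in $[0,1]$, so we may write $0$ for $-\infty$ and $2$ for $+\infty$. The negotiation function becomes the monotone map $N(\lambda)=\min(\mathrm{nego}(\lambda),2)$ on $[0,2]^V$, with $\lambda\le N(\lambda)$ and $\lambda_n=N^n(0)$.

**Certificates.** A *certificate* $c$ assigns to each state $v$ either a scheme for $v$ or the symbol $\infty$. Let $\Gamma_c$ be the set of pairs $(\lambda,\kappa)\in[0,2]^V\times[0,2]^V$ such that, for each $v$, the pair $(\lambda,\kappa(v))$ satisfies the scheme, or $\kappa(v)=2$ in the case of $\infty$. By Lemma 1,
$$N(\lambda)\le\kappa\iff(\lambda,\kappa)\in\Gamma_c\text{ for some }c.\tag{3}$$
Each $\Gamma_c$ is the projection of a polytope whose inequalities are computable in polynomial time. Recall that the vertices of such a projection have polynomial size.

By Tarski's theorem, $\lambda^*$ is the least $\lambda$ with $N(\lambda)\le\lambda$. For some $c$, it is therefore the least element of $\{\lambda:(\lambda,\lambda)\in\Gamma_c\}$, and hence a vertex of that polytope. So it has polynomial size, as shown in [4].

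**The gap.** For $0\le d\le\lambda^*$, let $H(d)=\lambda^*-N(\lambda^*-d)$. The map $H$ is monotone, satisfies $0\le H(d)\le d$, and has $0$ as its only fixed point. The gaps $d_n=\lambda^*-\lambda_n$ satisfy $d_0=\lambda^*$ and $d_{n+1}=H(d_n)$. Define the polytopes
$$P_c=\{(d,e):\ 0\le e\le d,\ (\lambda^*-d,\lambda^*-e)\in\Gamma_c\}.$$
By (3), their union is $\{(d,e):0\le d\le\lambda^*,\ 0\le e\le H(d)\}$.

Write $|d|=\sum_vd(v)$. If $(d,e)\in P_c$ and $|d|=|e|$, then $H(d)=d$, so $d=e=0$. Since vertices have polynomial size, there is $\eta=2^{-\mathrm{poly}(\|G\|)}\le1$ such that every non-zero vertex of every $P_c$ satisfies $|d|-|e|\ge\eta$. Put $\theta=\eta/(2|V|)$. We obtain two facts.

- **(a)** The inequality $|e|\le(1-\theta)|d|$ holds at the vertices of $P_c$, and hence on all of $P_c$.
- **(b)** If $P_c$ contains a point with $|d|<\eta$, then it contains the origin.

By (a), we have $|d_n|\le2|V|(1-\theta)^n$. Choose $n_0=2^{\mathrm{poly}(\|G\|)}$ such that $|d_{n_0}|<\eta$, and take $M\ge\max(1/\theta,\,n_0+|V|)$. This proves item 1. If $\lambda^*(v)=2$, then $d_n(v)$ is either $0$ or at least $1$, so $d_M(v)=0$.

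**Witnesses.** A *witness* for $v$ is a certificate $c$ with $0\in P_c$, together with a point $(d,e)\in P_c$ such that $d$ and $e$ have the same support, and this support contains $v$. We show that the following statements are equivalent, which proves item 2:

1. $d_M(v)>0$;
2. $v$ has a witness;
3. $d_n(v)>0$ for all $n$.

Assume 1. The supports of the $d_n$ are non-increasing, so $d_m$ and $d_{m+1}$ have the same support for some $m$ with $n_0\le m\le n_0+|V|$. This support contains $v$. The point $(d_m,d_{m+1})$ lies in some $P_c$, which contains the origin by (b). This is a witness.

Assume 2. Choose $r\in(0,1]$ with $e\ge rd$. For $t\in[0,1]$, convexity gives $(td,te)\in P_c$, and so $H(td)\ge te\ge trd$. Since $d_0\ge d$, induction gives $d_n\ge r^nd$ for all $n$. This proves 3.

Finally, 3 implies 1. ∎

## D Proof of Theorem 3

We keep the notation of App. C. We use two classical facts about a map $f:\mathbb R^S\to\mathbb R^S$ that is non-expansive for the sup-norm.

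- If $f$ is piecewise affine, there are vectors $\xi,\chi$ with $f(\xi+t\chi)=\xi+(t+1)\chi$ for all $t\ge0$ (Kohlberg [10]).
- Every bounded orbit of $f$ converges to a periodic orbit (Weller; see [12, Ch. 4]).

**Step 1: the form of $H$ near $0$.** Fix $c$ with $0\in P_c$, and let $0\le\lambda\le\lambda^*$. Consider a plan in the scheme of a state $v\in V_i$, and let $j$ be the other player. Let $Q$ be the polygon of the vectors $\pi(y)$, for $y$ a circulation on $K$. Let $\beta_i$ and $\beta_j$ be the maxima of $\lambda$ on $W\cap V_i$ and $W\cap V_j$, an empty maximum being $0$.

Condition (1) asks for $x\in Q$ with $\beta_i\le x_i\le\alpha$ and $x_j\ge\beta_j$. The set $\{x_i:x\in Q,\ x_j\ge\beta_j\}$ is an interval. It contains a number at least $\beta_i$, because this is so for $\lambda^*$. Hence the least suitable $\alpha$ is $\max(\beta_i,\psi(\beta_j))$, where $\psi(\beta_j)$ is the left end of the interval. By linear programming duality, $\psi$ is a maximum of finitely many non-decreasing rational affine functions.

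Consequently, there is a least $\kappa$ with $(\lambda,\kappa)\in\Gamma_c$, say $N_c(\lambda)$. Each of its coordinates is a maximum of terms $s\lambda(w)+t$ with $s\ge0$, and $N_c(\lambda^*)=\lambda^*$.

When $|d|<\eta$, it follows from (3) and (b) that $N(\lambda^*-d)$ is the minimum of the vectors $N_c(\lambda^*-d)$ over those certificates $c$. So $H(d)(v)$ is a maximum of minima of terms $s\,d(w)+t'$ with $t'\ge0$, and each minimum contains a term with $t'=0$. When $|d|$ is below a computable $\eta'>0$, the terms with $t'>0$ are irrelevant. In that region, *each $H(d)(v)$ is a maximum of minima of terms $s\,d(w)$, with $s\ge0$ rational.*

**Step 2: periodicity.** Let $S$ be the eventual support of $d_n$. Outside $S$, take $r_v=0$. For $v\in S$, delete the minima that contain a term with $s=0$ or $w\notin S$; at least one minimum remains.

For large $n$, the vectors $y_n=(\log d_n(v))_{v\in S}$ then satisfy $y_{n+1}=f(y_n)$, where each coordinate of $f$ is a maximum of minima of terms $y(w)+\gamma$. Such a map is piecewise affine and non-expansive. By Kohlberg's theorem, the sequence $z_n=y_n-n\chi$ is bounded for some $\chi$.

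Now $z_{n+1}(v)$ is a maximum of minima of terms $z_n(w)+\gamma-\chi_v+n(\chi_w-\chi_v)$. As $(z_n)$ is bounded, for large $n$ we may delete the minima containing a term with $\chi_w<\chi_v$, and then the terms with $\chi_w>\chi_v$. We get $z_{n+1}=g(z_n)$, for a fixed map $g$ of the same form as $f$. By Weller's theorem, $z_n-\bar z_n\to0$ for some orbit $(\bar z_n)$ of $g$, of period $p$.

The value $z_{n+1}(v)$ equals one of the terms of $g$, evaluated at $z_n$. Evaluated at $\bar z_n$, the same term differs from $\bar z_{n+1}(v)$ by a quantity that tends to $0$ and takes finitely many values. For large $n$ that quantity is $0$.

From then on, each coordinate of $z_{n+1}-\bar z_{n+1}$ is a coordinate of $z_n-\bar z_n$. These differences thus range over a finite set and tend to $0$, so they eventually vanish. Therefore $d_{n+p}(v)=r_vd_n(v)$ for large $n$, with $r_v=\exp(p\chi_v)$. This number is rational because the $d_n$ are, and it is less than $1$ because $d_n\to0$.

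**Step 3: effectivity.** Enumerate the pairs $(n_1,p)$ such that $|d_{n_1}|<\eta'$, and such that $d_{n_1}$ and $d_{n_1+p}$ have the same support. Let $r$ be the coordinatewise ratio $d_{n_1+p}/d_{n_1}$ on that support, and $0$ elsewhere. The pair is suitable if and only if, with coordinatewise products,
$$H(r^kd_{n_1+j})=r^kd_{n_1+j+1}\qquad\text{for all }k\ge0\text{ and }0\le j<p.$$
By Step 1, both sides are built with $\min$ and $\max$ from finitely many non-negative rational geometric sequences in $k$. Any two such sequences compare in a constant way from a computable index on. The condition is therefore decidable, and by Step 2 some pair satisfies it. ∎

## E Proof of Theorem 4

Players are numbered modulo $k+1$.

**Terminals.** Let $Z\subseteq\mathbb Q^\Pi$ be a finite set with a least element $z^0$. The *terminal* of $Z$ has two main states $p_0\in V_0$ and $p_1\in V_1$, each with a loop of weight $z^0$. For each $z\in Z$, it also has a fresh path of length $2$ from $p_0$ to $p_1$, and another one back. Their transitions have weight $z$, and their middle states belong to player $0$. A terminal is entered in $p_0$ and cannot be left.

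By Proposition 2, every point of the convex hull of $Z$ is the outcome of a play in the terminal. Every outcome there is at least $z^0$. By looping, the other players can restrict any player $i$ to $z^0_i$. By induction, every play inside a terminal is therefore $\lambda_n$-consistent for all $n$, and $\lambda_n(w)=z^0_i$ for its states $w\in V_i$ and all $n\ge1$.

We use the following terminals:

- $\top$, for $Z=\{(1,\dots,1)\}$;
- $L_i$, for the two vectors with $z_i\in\{0,1\}$ and all other coordinates equal to $1$;
- $T_{r,i}$, for the vectors with $z_{i+l}\in\{Y_l(x(0)),1\}$ for $1\le l\le k$, and $z_i=b+\sum_la_lz_{i+l}$. Here $a_l,b,Y_l$ come from the instruction of $r$.

**The other states.** For each register $r$ and each player $i$, we add the following states. All their outgoing transitions have weight $0$.

| State | Owner | Successors |
|---|---|---|
| $v_{r,i}$ | $i$ | $L_i$ and $u^1_{r,i}$ |
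| *reader* $u^l_{r,i}$, for $1\le l\le k$ | $i+l$ | the filters $f^{l,A}_{r,i}$, and $u^{l+1}_{r,i}$ (or $T_{r,i}$ if $l=k$) |
| *filter* $f^{l,A}_{r,i}$, for each set $A$ of $Y_l$ | $i$ | $\top$, and $v_{s,i+l}$ for $s\in A$ |

Let $v_r=v_{r,0}$. We prove that, for all $n\ge1$,
$$\lambda_n(v_{r,i})=x_r(n),\qquad\lambda_n(u^l_{r,i})=Y_l(x(n)),\qquad\lambda_n(f^{l,A}_{r,i})=1.\tag{4}$$
Let $n\ge0$, and assume (4) for $n$ if $n\ge1$. We prove it for $n+1$.

**Lower bounds.** The owner of a filter secures $1$ by moving to $\top$.

From $v_{r,i}$, player $i$ secures $0$ by moving to $L_i$. Suppose that she moves to $u^1_{r,i}$ against a $\lambda_n$-rational profile, and let $\rho$ be the $\lambda_n$-consistent play planned from there. If $\rho$ reaches a filter, she owns the first one, and she can get $1$.

Otherwise, $\rho$ traverses all the readers $u^l_{r,i}$ and enters $T_{r,i}$. Then $\mu_{i+l}(\rho)\ge Y_l(x(n))$. This holds by consistency if $n\ge1$, and by the choice of weights if $n=0$. As $\liminf$ is superadditive,
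$$\mu_i(\rho)\ \ge\ b+\sum_la_l\,\mu_{i+l}(\rho)\ \ge\ b+\sum_la_lY_l(x(n)).$$
Hence $\lambda_{n+1}(v_{r,i})\ge x_r(n+1)$.

From $u^l_{r,i}$, its owner moves to the filter of a set $A$ that attains the maximum in $Y_l(x(n+1))$. The play proceeds to $\top$, or to some $v_{s,i+l}$ with $s\in A$, from which she secures $x_s(n+1)$. So she secures $Y_l(x(n+1))$.

**Upper bounds.** Say that $i$ is *held to $\alpha$* from a state if some $\lambda_n$-rational profile from that state gives her at most $\alpha$, whatever she does.

To prove this, it suffices to propose a $\lambda_n$-consistent play that enters a terminal and gives her at most $\alpha$, such that she is held to $\alpha$ after each deviation made before the terminal. Indeed, after a deviation inside the terminal she is held to $z^0_i\le\alpha$. We apply this principle four times.

1. *From $v_{s,j}$ with $j\ne i$, and from her own filters, $i$ is held to $1$.* From $v_{s,j}$, propose $L_j$ with outcome $(1,\dots,1)$. From one of her filters, propose $\top$. Her deviations lead to states of the first kind.

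2. *From $u^1_{r,i}$, she is held to $x_r(n+1)$.* Let $t=b+\sum_la_lY_l(x(n))$. If $t>1$, propose a filter and then $\top$, and use point 1. Otherwise, go through the readers to $T_{r,i}$, and give $Y_l(x(n))$ to each player $i+l$ and $t$ to player $i$. This outcome is available because $Y_l(x(0))\le Y_l(x(n))\le1$.

3. *From $v_{r,i}$, she is held to $x_r(n+1)$.* Propose $L_i$, with payoff $x_r(n+1)\ge x_r(n)$ for her and $1$ for the others, and use point 2.

4. *From a reader $u^l_{r,j}$ with $j+l=i$, she is held to $Y_l(x(n+1))$.* From the filter of a set $A$, propose to go to $v_{s,i}$, with $s\in A$ minimizing $x_s(n+1)$, and continue as in point 3. This is consistent, since the owner of the filter gets $1$. It holds $i$ to $\min_{s\in A}x_s(n+1)$.

   From the reader, propose the filter for which this minimum is largest. Deviations to the other filters do not help her. If she deviates to $T_{r,j}$, she is held to $Y_l(x(0))$. If she deviates to the next reader, then $l=1$ and $k=2$. In that case, propose $T_{r,j}$ with payoff $Y_1(x(0))$ for her and $1$ for player $j+2$.

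This proves (4), and with it items 1 and 3 of the theorem.

For item 2, every $\lambda_n$-consistent play from $v_r$ gives player $0$ at least $x_r(n)$. Moving to $L_0$ and giving her exactly $x_r(n)$ is $\lambda_n$-consistent. We conclude by Theorem 1. ∎

## F Proofs of Lemmas 2, 3 and 4

**Lemma 2.** Add identity gates so that the gates form layers $1,\dots,D$, each of which reads only the previous layer. Identify the inputs with the outputs, which form layer $D$.

By monotonicity, evaluating the circuit at $(0,\dots,0)$ and $(B,\dots,B)$ gives a bound $B'>B$ on the absolute values of all gates, for inputs in $[0,B]^d$. Let $\iota$ map $[-B',B']$ onto $[0,1]$. Turn each gate into a register, conjugating its operation by $\iota$.

Initially, layer $D$ holds $\iota(X_0)$, and the other layers hold the images of their values on the input $X_0$. The first step changes only layer $D$, to $\iota(X_1)$, so the network is rising.

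Layer $D$ at time $(t+1)D$ is obtained from layer $D$ at time $tD$ by passing through all the layers. No saturation occurs if $X_t\in[0,B]^d$, which proves the first assertion. If the orbit stays in that box and is stationary, then layer $D$, being non-decreasing, is eventually constant. So are the other layers. The converse is immediate. ∎

**Lemma 3.** We may assume $s\ge0$. For each intermediate value $u$ of the program, compute both $u^+=x+su$ and $u^-=x-su$.

For the input, these are $(1+s)x$ and $(1-s)x$. A change of sign swaps them, and adding a constant $\gamma$ adds $\pm s\gamma$. Finally, $\min(u,w)^+=\min(u^+,w^+)$ and $\min(u,w)^-=\max(u^-,w^-)$, and dually for $\max$. ∎

**Lemma 4.** Let us first allow the gate $z\mapsto1-z$. Encode the control state with one bit per state. Encode a stack $w_1w_2\dots$, top first, by $z=\sum_k(2w_k+1)4^{-k}$. Then:

- $\mathrm{sat}(4z)$ tests non-emptiness, and $\mathrm{sat}(4z-2)$ is the top bit;
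- pushing $\beta$ gives $(z+2\beta+1)/4$, and popping $\beta$ gives $\mathrm{sat}(4z-2\beta-1)$;
- the Boolean connectives are $\min$, $\max$ and $1-z$;
- the new value of a stack is the maximum, over the rules of the machine, of $\min(\text{rule enabled},\text{result of the rule})$.

Slopes equal to $4$ are removed by the identity $\mathrm{sat}(2t)=\mathrm{sat}(2\,\mathrm{sat}(t))$.

Arrange these gates in $D$ layers with feedback, as for Lemma 2, and put the initial configuration in layer $D$ and $0$ elsewhere. At time $tD$, layer $D$ holds the configuration after $t$ steps. Add a ring of $D$ registers that pass around a single $1$, so that one of them equals $1$ exactly at the multiples of $D$. Let $\mathrm{acc}$, initially $0$, receive the minimum of that register and the bit of the accepting state.

It remains to remove the gates $1-z$. Give each register a twin that holds its complement to $1$. Twins are updated using De Morgan's laws and the identity $1-\mathrm{sat}(az+b)=\mathrm{sat}(a(1-z)+1-a-b)$. A gate $1-z$ then copies the twin of $z$. ∎

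## G Proof of Theorem 5

**Upper bound.** We use the notation of App. C. We have $\lambda^*(v)\le q$ if and only if $(\lambda,\lambda)\in\Gamma_c$ and $\lambda(v)\le q$ for some $c$ and $\lambda$. This is an $\mathsf{NP}$ query. Since $\lambda^*$ has polynomial size, binary search followed by rational rounding computes it with polynomially many queries.

The sequence $(\lambda_n(v))_n$ is stationary if and only if $v$ has no witness. Once $\lambda^*$ is known, the existence of a witness is an $\mathsf{NP}$ query: guess $c$ and the support, and check linear systems with strict and non-strict inequalities. One such query per state solves both problems.

**Lower bound.** Identify the valuations of $m$ Boolean variables with the integers $t\in[0,2^m)$. Given a satisfiable formula $\varphi$, deciding whether its least model $t^*$ is even is $\mathsf{P}^{\mathsf{NP}}$-hard. This is Krentel's problem [11], after negating the variables and adding $2^m-1$ as a model.

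Let $\delta=g_{-1}$, which by (2) is the distance to $\mathbb Z$. For any formula $\psi$, we first build a program of polynomial size for the function on $[0,2^m]$ given by
$$w_\psi(x)=\begin{cases}-\delta(x)&\text{if }\lfloor x\rfloor\text{ is a model of }\psi,\\ \phantom{-}\delta(x)&\text{otherwise.}\end{cases}$$

Let $x\in(t,t+1)$, and let $t_0,t_1,\dots$ be the bits of $t$, least significant first, with $t_m=0$. For $0\le k<m$, the number $g_{k+1}(x)-2^k$ is positive if and only if $t_k\ne t_{k+1}$. It is congruent to $\pm x$ modulo $1$, so its absolute value is at least $\delta(x)$.

Read "positive" as "true". Then $\min$, $\max$ and change of sign implement the Boolean connectives, and they preserve the bound on absolute values. We can thus recover the bits of $t$, and compute a number $w$ with $|w|\ge\delta(x)$ that is negative exactly when $t$ is a model of $\psi$. Then $w_\psi=\max(-\delta,\min(\delta,w))$. This formula is also correct at the integers, where $\delta=0$.

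Let $\varphi_0$ and $\varphi_1$ define the even and the odd models of $\varphi$. By Lemma 3, a circuit computes
$$f(x)=\min\Bigl(x+\tfrac12+w_{\varphi_0}(x),\ \ x+\tfrac14+\tfrac12w_{\varphi_1}(x)\Bigr).$$
In particular, $f$ is continuous and monotone. On $[0,2^m]$ we have $f(x)\ge x$, with equality exactly at the points $t+\frac12$ for which $t$ is a model of $\varphi$. The orbit of $0$ therefore converges from below to $x^*=t^*+\frac12$.

On $[x^*-\frac14,x^*]$, we have $f(x)=x^*$ if $t^*$ is even, and $f(x)=(x+x^*)/2$ if $t^*$ is odd. In the first case, the orbit is stationary. In the second, monotonicity gives $f(x)<x^*$ for all $x<x^*$, so it is not.

Lemma 2 and Theorem 4 turn $f$ into a two-player game. Its negotiation sequence is stationary if and only if $t^*$ is even. The same holds for the sequence at the state of the output register. ∎

## H Proof of Theorem 6

**Upper bounds.** We use the notation of App. C. By Lemma 1, the value $\lambda_{k+1}(v)$ is the minimum of $2$ and of exponentially many linear programs, in which $\lambda_k$ occurs only in the right-hand sides. By Cramer's rule, one round multiplies a common denominator of the requirement by at most $2^{\mathrm{poly}(\|G\|)}$. So $\lambda_n$ has size $n\cdot\mathrm{poly}(\|G\|)$, and it is computable in time $n^{O(1)}2^{\mathrm{poly}(\|G\|)}$.

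By Theorem 1, it remains to look for a $\lambda_n$-consistent play with an outcome $x$ between the thresholds. Enumerate the sets $K\subseteq W$ such that $K$ is strongly connected and reachable from the initial state inside $W$. By Proposition 2, we need circulations $(y^j)_{j\in\Pi}$ on $K$ such that
$$x_j=\pi_j(y^j)\le\pi_j(y^l)\quad\text{and}\quad x_j\ge\lambda_n(w)\qquad\text{for all }j,l\in\Pi,\ w\in W\cap V_j.$$
Together with the thresholds, this is a linear system.

If $n$ is in unary, guess $W$, $K$ and certificates $c_1,\dots,c_n$. Add unknowns $\kappa_0=0,\kappa_1,\dots,\kappa_n$ with $(\kappa_{k-1},\kappa_k)\in\Gamma_{c_k}$, and replace $\lambda_n$ by $\kappa_n$ in the system. By (3), every solution has $\kappa_n\ge\lambda_n$, and some guess allows equality. The problem is then in $\mathsf{NP}$.

**Lower bound.** Given a machine and an integer $t$ in binary, deciding whether the machine fails to accept within $t$ steps is $\mathsf{ExpTime}$-hard. Take the network of Lemma 4, with run $z$. Let $J=tD+1$, and let $m$ be least such that $2^m\ge2J+1$. We make the run rise by performing step $n$ inside the interval $[2n,2n+1]$.

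For $a\in[0,2]$, Lemma 3 gives a circuit for $\Phi_a(x)=x+(a-1)g_0(x)$. By (2),
$$\Phi_a(2n+y)=2n+ay\qquad\text{for all integers }0\le n\le J\text{ and all }y\in[0,1].$$
For each instruction $z_r\leftarrow\mathrm{sat}(aY(z)+b)$, define, with $Y$ standing for $Y(X)$,
$$C(X)_r=2+\max\Bigl(\Phi_0(Y),\ \min\bigl(\Phi_0(Y)+1,\ \Phi_a(Y)+b\bigr)\Bigr).$$
Lattice terms commute with the addition of $2n$. The orbit of $X_0=z(0)$ is therefore $X_n=2n+z(n)$, for $n\le J$. In particular, $X_0\le X_1$.

Apply Lemma 2 with $B=2^m$, and then Theorem 4. We obtain a two-player game, an integer $D'$, and a state from which the least payoff of player $0$, among the plays of order $JD'$, is $\iota(2J+z_{\mathrm{acc}}(J))$. So some equilibrium of order $JD'$ gives her at most $\iota(2J)$ if and only if the machine does not accept within $t$ steps. ∎

## I Proof of Theorem 7

**Two players.** If $(\lambda_n(v))_n$ is stationary, which is decidable by Theorem 5, the answer is yes. Otherwise, $\lambda^*(v)$ is finite, and $r_v>0$ in Theorem 3. The truth of $\lambda_n(v)=\lambda_{n+1}(v)$ is then $p$-periodic from $n_1$ on. It suffices to test the indices $n\le n_1+p$.

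**Three players.** We reduce from the problem of whether a machine accepts. Take the network of Lemma 4, with run $z$.

We first rewrite each instruction $\mathrm{sat}(aY+b)$ as $aY'+b$. If $a>0$, we take
$$Y'=\max\bigl(-\tfrac ba,\ \min(Y,\tfrac{1-b}a)\bigr).$$
If $a=0$, we take $Y'=Y$ and replace $b$ by $\mathrm{sat}(b)$. Let $Q$ be the finite set consisting of $0$, $1$, the constants that occur in the terms $Y'$, and the numbers $b/(4-a)$.

Let $\Lambda=\max_{q\in Q}|q|$, and define the increasing affine maps
$$E_n(y)=1-2^{-n-1}+\frac{8^{-n}}{16\Lambda}\,y.$$
For $|y|,|y'|\le\Lambda$, we have $0<E_n(y)<E_{n+1}(y')<1$. A direct computation gives
$$E_{n+1}(ay+b)=\frac12+\frac a8\,E_n(y)+\frac{4-a}8\,E_n\Bigl(\frac b{4-a}\Bigr).\tag{5}$$

We build a network of arity $2$. It has the registers $r$ of the original network, initialized to $E_0(z_r(0))$, and a register $\hat q$ for each $q\in Q$, initialized to $E_0(q)$. Its instructions are
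$$x_{\hat q}\leftarrow\mathrm{sat}\Bigl(\tfrac12+\tfrac18x_{\hat q}+\tfrac38x_{\hat0}\Bigr),\qquad x_r\leftarrow\mathrm{sat}\Bigl(\tfrac12+\tfrac a8\,Y'(x)+\tfrac{4-a}8\,x_{\widehat{b/(4-a)}}\Bigr),$$
where each constant $q$ in $Y'$ is replaced by $x_{\hat q}$.

The maps $E_n$ commute with lattice terms. By (5) and induction, we thus have $x_{\hat q}(n)=E_n(q)$ and $x_r(n)=E_n(z_r(n))$ for all $n$. In particular, the network is rising.

Next, we slow it down. Give each register a buffer with the same initial value. The buffer executes the instruction, and the register copies the buffer. The value formerly held at time $n$ is now held at times $2n$ and $2n+1$.

Finally, add two registers, both initially $0$, with the instructions
$$x_{\mathrm{del}}\leftarrow x_{\hat1},\qquad x_{\mathrm{out}}\leftarrow\max(x_{\mathrm{acc}},x_{\mathrm{del}}).$$
The network is still rising, and for all $n\ge0$,
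$$x_{\mathrm{out}}(2n+1)=E_n(z_{\mathrm{acc}}(n)),\qquad x_{\mathrm{out}}(2n+2)=E_n(1).$$
Two consecutive values of $x_{\mathrm{out}}$ are therefore equal if and only if $z_{\mathrm{acc}}(n)=1$ for some $n$. In the three-player game given by Theorem 4, the state $v_{\mathrm{out}}$ pauses if and only if the machine accepts. ∎
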